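# From bounded solvability to well-posedness of convex optimization problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng [*SIAM J. Optim.*, 30 (2020), pp. 490–512] characterized the closed convex sets on which convex optimization problems are well-posed, and in reflexive spaces those on which they are weakly well-posed, through regularity of the support functional. We show that weak well-posedness follows from the solvability of nearby problems, in every Banach space. Let $g$ be proper, lower semicontinuous, convex, and bounded below. If every small linear perturbation of $g$ that is bounded below has a nonempty set of minimizers containing no half-line, then every minimizing sequence of $g$ has a weakly convergent subsequence. Consequently, if all nonzero linear problems with finite value on a closed convex set $A$ have nonempty bounded solution sets, then $A$ is continuous, and every continuous convex $f$ with $\inf_A f>\inf_X f$ gives a weakly well-posed problem on $A$. Moreover, $A$ is differentiable if and only if these linear problems have unique solutions and $A$ has the Kadec–Klee property at its support points. The latter condition is redundant for all $A$ exactly when the space has the Schur property or is not weakly compactly generated.

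**Key words.** well-posed solvability, linear perturbation, continuous convex set, differentiable convex set

**AMS subject classifications.** 49K40, 90C25, 46B20

## 1. Introduction

Let $X$ be a real Banach space, let $A\subset X$ be nonempty, closed, and convex, and let $f$ belong to the class $\Gamma(X)$ of proper lower semicontinuous convex functions on $X$. We study the problem

$$\mathcal P_A(f)\qquad\qquad \text{minimize } f(x)\quad\text{subject to } x\in A,$$

and ask when the existence of solutions for a family of such problems forces minimizing sequences to converge. The first three notions below follow [19].

**Definition 1.1.** *Suppose that $\inf_A f$ is finite. The problem $\mathcal P_A(f)$ is*

(i) *well-posed solvable if all its minimizing sequences converge in norm;*

(ii) *$\mathcal{WG}$-well-posed solvable if each minimizing sequence has a weakly convergent subsequence;*

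(iii) *boundedly solvable if its solution set is nonempty and bounded;*

(iv) *ray-free solvable if its solution set is nonempty and contains no half-line.*

Weak limits of minimizing sequences are solutions, and weakly convergent sequences are bounded. Hence (i)⇒(ii)⇒(iii)⇒(iv). In finite dimensions (iv) implies (ii). In $\ell_2$, even a linear problem with a unique solution can have an unbounded minimizing sequence (Example 3.6).

Write $\sigma_A(x^*):=\sup_{x\in A}\langle x^*,x\rangle$ and $\operatorname{bar}(A):=\operatorname{dom}(\sigma_A)\setminus\{0\}$. The set $A$ is *continuous* [8] if the extended-real function $\sigma_A$ is continuous at every nonzero point. It is *differentiable* [19] if $\sigma_A$ is Fréchet differentiable at every point of $\operatorname{bar}(A)$. Let $\mathfrak L(X|A):=-\operatorname{bar}(A)$, and let $\mathfrak C(X|A)$ consist of the continuous convex $f:X\to\mathbb R$ with $\inf_A f>\inf_X f$. Zheng [19] proved the following results.

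(Z1) $A$ is differentiable if and only if $\mathcal P_A(f)$ is well-posed solvable for all $f\in\mathfrak L(X|A)$, or equivalently for all $f\in\mathfrak C(X|A)$ [19, Theorem 4.4].

(Z2) If $X$ is reflexive, the same equivalences hold for continuity of $A$ and $\mathcal{WG}$-well-posed solvability [19, Theorem 4.5].

(Z3) If $\dim X<\infty$, then $A$ is continuous (resp., differentiable) if and only if $\mathcal P_A(u^*)$ is boundedly solvable (resp., has a unique solution) for all $u^*\in\mathfrak L(X|A)$ [19, Propositions 4.7 and 4.8].

The differentiability part of (Z3) fails in Hilbert space [19, Example 4.9]. In the sequel [20], generalized, weak, and higher-order well-posedness were characterized by further differentiability-type properties of $\sigma_A$.

We replace the hypotheses on $\sigma_A$ or on minimizing sequences by hypotheses on solution sets. Our results hold without reflexivity.

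(R1) Suppose that $g\in\Gamma(X)$ is bounded below and $\mathcal P_X(g)$ is not $\mathcal{WG}$-well-posed solvable. Then there are $x_n^*\to0$ with $\inf_X(g-x_n^*)\to\inf_X g$ such that each $g-x_n^*$ has either no minimizer or a half-line of minimizers (Theorem 3.4 and Corollary 3.5).

(R2) If $\mathcal P_A(u^*)$ is ray-free solvable for all $u^*\in\mathfrak L(X|A)$, then $A$ is continuous and $\mathcal P_A(f)$ is $\mathcal{WG}$-well-posed solvable for all $f\in\mathfrak C(X|A)$. The latter property is also equivalent to the mere solvability of these convex problems (Theorem 4.2).

(R3) $A$ is differentiable if and only if $\mathcal P_A(u^*)$ has a unique solution for all $u^*\in\mathfrak L(X|A)$ and $A$ has the Kadec–Klee property at its support points (Theorem 4.4). The differentiability part of (Z3) holds for all $A\subset X$ if and only if $X$ has the Schur property or is not weakly compactly generated (Theorem 4.5).

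Section 5 applies (R2) to a fixed objective and variable constraint sets.

To our knowledge, (R1) and the first assertion of (R2) are new even in Hilbert space. The closest earlier results are of two kinds. First, Gale and Klee [8] characterized continuous sets in finite dimensions by the absence of boundary rays and asymptotes. In reflexive spaces, Ernst, Théra, and Zălinescu [6] studied the related slice-continuous sets. Ernst and Théra [5] characterized continuity of line-free sets in reflexive spaces by attainment on all small uniform perturbations *of the set*. In (R2) the set stays fixed.

Second, James's theorem [9] covers bounded sets. Saint Raymond [17] and Moors [12] obtained weak compactness of sublevel sets from the solvability of all linear perturbations. Pérez-Aros and Thibault [14] did so for a Mackey-open set of perturbations. There the conjugate function is finite on an open set by hypothesis. Here its domain could a priori have empty interior, and ruling this out is the main step. Uniqueness of minimizers without existence does not rule it out; see [1, Example 5.14] and the discussion in [2]. Also, sublevel sets need not be weakly compact in our local setting (Example 3.7).

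Our proof combines a category argument, Phelps's theorem on weak\* support points [15], and the quantitative James theorem of Cascales, Kalenda, and Spurný [3]. Related category arguments occur in the theory of convex functions on sets without interior [13, 16]. Applying James's theorem to an auxiliary bounded set is also the method of [12, 14].

## 2. Preliminaries

We regard $X$ as a subspace of $X^{**}$ and refer to [18] for standard convex analysis. The closed unit ball is $B_X$, and $B(x,r)$ is an open ball. Interiors and boundaries refer to the norm topology. The indicator function of $A$ is $\delta_A$. For $x^*\in\operatorname{bar}(A)$ and $\varepsilon>0$, the corresponding slice is

$$\mathcal S(A,x^*,\varepsilon):=\{a\in A:\langle x^*,a\rangle\ge\sigma_A(x^*)-\varepsilon\}.$$

The set $A$ is continuous if and only if $\operatorname{bar}(A)$ is open [19, Theorem 3.5].

For $g\in\Gamma(X)$, the conjugate $g^*$ is weak\* lower semicontinuous, and it is norm continuous on $\operatorname{int}(\operatorname{dom}g^*)$. For $x^*\in\operatorname{dom}g^*$, let $M_g(x^*)$ be the solution set of $\mathcal P_X(g-x^*)$. Then $M_g(x^*)=X\cap\partial g^*(x^*)$, where $\partial g^*(x^*)\subset X^{**}$. That is, $x\in M_g(x^*)$ if and only if

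$$\langle y^*-x^*,x\rangle\le g^*(y^*)-g^*(x^*)\qquad\forall y^*\in\operatorname{dom}g^*.\tag{2.1}$$

We use the Robinson–Ursescu theorem in the following form [18, section 1.3]: if $\Lambda$ is a bounded linear operator between Banach spaces and $C$ is closed and convex, then every core point of $\Lambda(C)$ is an interior point.

The next lemma is contained in [3, Corollary 3.5].

**Lemma 2.1.** *Let $H$ be a nonempty bounded subset of a Banach space $E$, and let $c\ge0$. Suppose that for each $y^*\in E^*$ there is $x^{**}\in\overline H^{w^*}\subset E^{**}$ with $\langle x^{**},y^*\rangle=\sup_H y^*$ and $d(x^{**},E)\le c$. Then $d(x^{**},E)\le2c$ for every $x^{**}\in\overline H^{w^*}$.*

A point $y^*$ of a set $L\subset E^*$ is a *weak\* support point* of $L$ if some $x\in E\setminus\{0\}$ satisfies $\langle z^*-y^*,x\rangle\le0$ for all $z^*\in L$. The following result is due to Phelps [15].

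**Lemma 2.2.** *If $E$ is a Banach space and $L\subset E^*$ is weak\* closed and convex, then the weak\* support points of $L$ are norm dense in the boundary of $L$.*

We also need two elementary facts.

**Lemma 2.3.** *Let $g\in\Gamma(X)$. If $x^*$ is a weak\* support point of $\operatorname{dom}g^*$, then $\mathcal P_X(g-x^*)$ is not ray-free solvable.*

*Proof.* Take $d\in X\setminus\{0\}$ with $\langle y^*-x^*,d\rangle\le0$ for all $y^*\in\operatorname{dom}g^*$. If $x$ satisfies (2.1), so does $x+td$ for every $t\ge0$. ∎

**Lemma 2.4.** *Let $g\in\Gamma(X)$ and $x^*\in\operatorname{int}(\operatorname{dom}g^*)$. Then all sublevel sets of $g-x^*$ are bounded. Every weak\* cluster point in $X^{**}$ of a minimizing sequence of $g-x^*$ belongs to $\partial g^*(x^*)$.*

*Proof.* Put $e(x):=g(x)-\langle x^*,x\rangle+g^*(x^*)$. The Fenchel–Young inequality gives

$$\langle y^*-x^*,x\rangle\le g^*(y^*)-g^*(x^*)+e(x)\qquad\forall y^*\in X^*.$$

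Since $g^*$ is bounded above near $x^*$, the first assertion follows. Since $e\to0$ along minimizing sequences, so does the second. ∎

## 3. Solvability under linear perturbations

We begin with a localized form of Lemma 2.1. It converts information about part of the boundary of a dual convex body into a distance estimate.

**Proposition 3.1.** *Let $E$ be a Banach space, $L\subset E^*$ a weak\* closed convex set, $q^*\in\operatorname{int}(L)$, and $r>0$. Suppose that every boundary point of $L$ in $B(q^*,r)$ is a weak\* support point of $L$. Then*

$$d(x^{**},E)\le\frac2r\,\sup_{y^*\in L}\langle x^{**},y^*-q^*\rangle\qquad\forall x^{**}\in E^{**}.\tag{3.1}$$

*Proof.* After a translation, $q^*=0$. The set $C:=\{x\in E:\langle y^*,x\rangle\le1\ \forall y^*\in L\}$ is bounded, closed, and convex, and contains $0$. The bipolar theorem gives

$$L=\{y^*:\sigma_C(y^*)\le1\},\qquad \overline C^{w^*}=\{x^{**}:\langle x^{**},y^*\rangle\le1\ \ \forall y^*\in L\}.$$

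We check the hypothesis of Lemma 2.1 for $H:=C\cup r^{-1}B_E$ and $c:=1/r$. Let $y^*\in E^*$.

If $\sigma_C(y^*)\le\|y^*\|/r$, then $\sup_Hy^*=\|y^*\|/r$. This value is attained at a point of $r^{-1}B_{E^{**}}\subset\overline H^{w^*}$, whose distance to $E$ is at most $1/r$.

If $\sigma_C(y^*)>\|y^*\|/r$, then $z^*:=y^*/\sigma_C(y^*)$ is a boundary point of $L$ with $\|z^*\|<r$. Hence some $x\in E\setminus\{0\}$ attains its maximum over $L$ at $z^*$. This maximum is positive because $0\in\operatorname{int}(L)$, so we may scale it to $1$. Then $x\in C$ and $\langle y^*,x\rangle=\sigma_C(y^*)=\sup_Hy^*$.

Lemma 2.1 now shows that all points of $\overline C^{w^*}$ are within $2/r$ of $E$. If $s>\sup_{y^*\in L}\langle x^{**},y^*\rangle$, then $s>0$ and $x^{**}/s\in\overline C^{w^*}$. Thus $d(x^{**},E)\le2s/r$, which proves (3.1). ∎

In Propositions 3.2 and 3.3 and Theorem 3.4, we fix $g\in\Gamma(X)$, a norm-open set $U\subset X^*$, and $\beta\in\mathbb R\cup\{+\infty\}$. We put

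$$h:=g^*,\qquad D:=\operatorname{int}(\operatorname{dom}h),\qquad \Omega:=\{x^*\in U:h(x^*)<\beta\}.$$

Thus $\Omega$ consists of the perturbations in $U$ whose optimal value exceeds $-\beta$. Neither $\Omega$ nor $\operatorname{dom}h$ is assumed to have an interior point.

**Proposition 3.2.** *If $\mathcal P_X(g-x^*)$ is ray-free solvable for every $x^*\in\Omega$, then $\Omega\subset D$.*

*Proof.* Suppose that $\Omega\setminus D\neq\emptyset$.

*Step 1: a gap in the values of $h$ outside $D$.* The graph of $h$ is obtained from the closed set $\operatorname{epi}(h)$ by removing the closed sets $\operatorname{epi}(h+1/k)$, $k\in\mathbb N$. It is therefore a $G_\delta$ subset of $X^*\times\mathbb R$. Its intersection with $(U\setminus D)\times(-\infty,\beta)$ is

$$G:=\{(x^*,h(x^*)):x^*\in\Omega\setminus D\}.$$

Hence $G$ is a nonempty $G_\delta$ subset of a Banach space, and so a Baire space.

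For each integer $n\ge1$ such that $nB_X$ meets $\operatorname{dom}g$, let

$$h_n(x^*):=\sup_{x\in nB_X}\big(\langle x^*,x\rangle-g(x)\big).$$

This function is $n$-Lipschitz, and it is finite because $g$ has a continuous affine minorant. The sets $G_n:=\{(x^*,t)\in G:h_n(x^*)=t\}$ are closed in $G$. They cover $G$ because $M_g(x^*)\ne\emptyset$ on $\Omega$. By Baire's theorem there are $n$, $x_1^*\in\Omega\setminus D$, and $\delta>0$ such that, with $\tau:=h(x_1^*)$,

$$G\cap\big(B(x_1^*,\delta)\times(\tau-4\delta,\tau+4\delta)\big)\subset G_n.$$

Decreasing $\delta$, we also arrange that $B(x_1^*,\delta)\subset U$ and $\tau+4\delta<\beta$. Put $r:=\delta/(2n)$. We claim that

$$\|x^*-x_1^*\|<2r\ \text{ and }\ \tau+\delta\le h(x^*)\le\tau+3\delta\quad\Longrightarrow\quad x^*\in\Omega\cap D.\tag{3.2}$$

Such an $x^*$ certainly lies in $\Omega$. If it were not in $D$, then $(x^*,h(x^*))\in G_n$, and

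$$h(x^*)=h_n(x^*)<h_n(x_1^*)+2nr=\tau+\delta,$$

a contradiction.

*Step 2: interior points inside the gap.* We show that for each $\varepsilon\in(0,r)$ there is $q^*$ with

$$q^*\in\Omega\cap D,\qquad\|q^*-x_1^*\|<\varepsilon,\qquad h(q^*)=\tau+2\delta.\tag{3.3}$$

The set $L_0:=\{h\le\tau+2\delta\}$ is weak\* closed and convex. Since $x_1^*\in L_0\setminus D$, it is a boundary point of $L_0$. Lemma 2.2 provides $q^*\in L_0\cap B(x_1^*,\varepsilon)$ and $d\in X\setminus\{0\}$ with $\langle y^*-q^*,d\rangle\le0$ for all $y^*\in L_0$. Note that $q^*\in\Omega$.

Suppose that $h(q^*)<\tau+2\delta$. For any $y^*\in\operatorname{dom}h$, convexity then gives $q^*+t(y^*-q^*)\in L_0$ for small $t>0$, whence $\langle y^*-q^*,d\rangle\le0$. So $q^*$ is a weak\* support point of $\operatorname{dom}h$, contrary to Lemma 2.3. Therefore $h(q^*)=\tau+2\delta$, and (3.2) yields (3.3).

*Step 3: the contradiction.* By Step 2, $D\neq\emptyset$. Since $x_1^*\notin D$, there is $d^{**}\in X^{**}$ of norm one such that

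$$\langle d^{**},y^*-x_1^*\rangle\le0\qquad\forall y^*\in\operatorname{dom}h.\tag{3.4}$$

Lemma 2.3 shows that $d^{**}\notin X$, so $\theta:=d(d^{**},X)\in(0,1]$. Choose $0<\varepsilon<\theta r/2$, a point $q^*$ as in (3.3), and $a\in M_g(q^*)$. Define

$$L:=\{y^*\in X^*:\ h(y^*)\le\tau+3\delta,\ \ \langle y^*-q^*,a\rangle\ge-\delta\}.$$

This set is weak\* closed and convex, and $q^*\in\operatorname{int}(L)$ because $h$ is continuous at $q^*$. By (2.1),

$$h(y^*)\ge h(q^*)+\langle y^*-q^*,a\rangle\ge\tau+\delta\qquad\forall y^*\in L.$$

Let $y^*\in B(q^*,r)$ be a boundary point of $L$. The last inequality and (3.2) give $y^*\in\Omega\cap D$. Thus $h$ is continuous at $y^*$, and one of the two constraints defining $L$ must be active there.

If $\langle y^*-q^*,a\rangle=-\delta$, then $a\neq0$ and $-a$ supports $L$ at $y^*$. If $h(y^*)=\tau+3\delta$, take $x\in M_g(y^*)$. Then

$$\langle z^*-y^*,x\rangle\le h(z^*)-h(y^*)\le0\qquad\forall z^*\in L,$$

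and the choice $z^*=q^*$ shows that $x\ne0$. In both cases $y^*$ is a weak\* support point of $L$.

Since $L\subset\operatorname{dom}h$, Proposition 3.1 and (3.4) give

$$\theta\le\frac2r\sup_{y^*\in L}\langle d^{**},y^*-q^*\rangle\le\frac2r\langle d^{**},x_1^*-q^*\rangle\le\frac{2\varepsilon}r<\theta,$$

which is impossible. ∎

The next proposition is in the spirit of the study of open sets of norm-attaining functionals (cf. [10]).

**Proposition 3.3.** *Suppose that $B(x_0^*,r)\subset\operatorname{dom}h$ and that $M_g(x^*)\ne\emptyset$ for all $x^*\in B(x_0^*,r)$. Then $\partial h(x_0^*)\subset X$.*

*Proof.* Give $E:=X\times\mathbb R$ the norm $\|x\|+|t|$, so that $E^*$ carries the maximum norm. For $\varepsilon>0$, the point $q^*:=(x_0^*,h(x_0^*)+\varepsilon)$ is interior to the weak\* closed convex set $L:=\operatorname{epi}(h)$.

Since $h$ is continuous on $B(x_0^*,r)$, each boundary point of $L$ in $B(q^*,r)$ has the form $(y^*,h(y^*))$ with $y^*\in B(x_0^*,r)$. It is supported by $(x,-1)$ for any $x\in M_g(y^*)$. For $x^{**}\in\partial h(x_0^*)$, Proposition 3.1 therefore gives

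$$d(x^{**},X)=d\big((x^{**},-1),E\big)\le\frac2r\sup_{(y^*,t)\in L}\big(\langle x^{**},y^*-x_0^*\rangle-t+h(x_0^*)+\varepsilon\big)\le\frac{2\varepsilon}r.$$

Let $\varepsilon\to0$. ∎

**Theorem 3.4.** *Let $X$ be a Banach space, $g\in\Gamma(X)$, $U\subset X^*$ norm open, $\beta\in\mathbb R\cup\{+\infty\}$, and $\Omega=\{x^*\in U:g^*(x^*)<\beta\}$. The following statements are equivalent:*

(i) *$\mathcal P_X(g-x^*)$ is ray-free solvable for every $x^*\in\Omega$.*

(ii) *$\mathcal P_X(g-x^*)$ is boundedly solvable for every $x^*\in\Omega$.*

(iii) *$\Omega$ is open, and $\mathcal P_X(g-x^*)$ has a solution for every $x^*\in\Omega$.*

(iv) *$\mathcal P_X(g-x^*)$ is $\mathcal{WG}$-well-posed solvable for every $x^*\in\Omega$.*

*Proof.* We already know that (iv)⇒(ii)⇒(i). Under (i), Proposition 3.2 gives $\Omega=\{x^*\in U\cap D:h(x^*)<\beta\}$. This set is open because $h$ is continuous on $D$, so (iii) holds.

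Assume (iii). Let $x^*\in\Omega$, and let $\{x_n\}$ be a minimizing sequence of $g-x^*$. By Lemma 2.4 and Proposition 3.3, the sequence is bounded and all its weak\* cluster points lie in $X$. Its weak\* closure in $X^{**}$ is thus a weakly compact subset of $X$. The Eberlein–Šmulian theorem gives (iv). ∎

**Corollary 3.5.** *Let $g\in\Gamma(X)$ be bounded below, and suppose that $\mathcal P_X(g)$ is not $\mathcal{WG}$-well-posed solvable. Then there is a sequence $\{x_n^*\}\subset X^*$ with $\|x_n^*\|\to0$ and $\inf_X(g-x_n^*)\to\inf_Xg$ such that each $g-x_n^*$ has either no minimizer or a half-line of minimizers.*

*Proof.* Take $U=B(0,1/n)$ and $\beta=g^*(0)+1/n$. Statement (iv) of Theorem 3.4 fails at $0\in\Omega$, so (i) fails at some $x_n^*\in\Omega$. The lower semicontinuity of $g^*$ and the choice of $\beta$ give $g^*(x_n^*)\to g^*(0)$. ∎

Taking $g=f+\delta_A$ gives the same conclusion for any single problem $\mathcal P_A(f)$ with finite value. Neither alternative in the corollary can be omitted.

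**Example 3.6.** In $\ell_2$, let $u^*:=(n^{-2})_n$ and

$$A_1:=\{(t_n):t_n\ge0\ \forall n\},\qquad A_2:=\{(t_n):0\le t_n\le n\ \forall n\}.$$

The second set is taken from [19, section 3]. On both sets, $0$ is the only minimizer of $u^*$, and $\{ne_n\}$ is an unbounded minimizing sequence. Every linear functional bounded below on $A_1$ attains its infimum, while $A_2$ contains no half-line at all.

**Example 3.7** (cf. [14, Example 3.13]). Let $X$ be nonreflexive, $g=\|\cdot\|$, $U=B(0,1)$, and $\beta=+\infty$. For every $x^*\in U$, the only minimizer of $g-x^*$ is $0$, but $\{g\le1\}$ is not weakly compact. Hence (iv) of Theorem 3.4 cannot be strengthened to weak compactness of sublevel sets.

## 4. Main results

We allow a larger class of objectives than $\mathfrak C(X|A)$, namely

$$\mathfrak F(X|A):=\{f\in\Gamma(X):\ \inf_Xf<\inf_Af<+\infty,\ \ \operatorname{int}(\operatorname{dom}f-A)\ne\emptyset\}.$$

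Then $\mathfrak L(X|A)\subset\mathfrak C(X|A)\subset\mathfrak F(X|A)$. The interior condition is automatic if $\operatorname{int}(A)\neq\emptyset$, which is the setting of [19, Theorem 4.6]. The following reduction extends [19, Proposition 4.3] to this class.

**Proposition 4.1.** *For every $f\in\mathfrak F(X|A)$ there is $u^*\in\mathfrak L(X|A)$ such that all minimizing sequences of $\mathcal P_A(f)$ are minimizing for $\mathcal P_A(u^*)$.*

*Proof.* Let $\lambda:=\inf_Af$ and $Q:=\{(x-a,t):a\in A,\ f(x)\le t\}$. This is a continuous linear image of the closed convex set $\operatorname{epi}(f)\times A$, and it is stable under increasing $t$.

Choose $w\in\operatorname{int}(\operatorname{dom}f-A)$ and $t_0$ with $(w,t_0)\in Q$. Given $(z,s)\in X\times\mathbb R$, there are $\kappa>0$ and $t_1$ with $(w+\kappa z,t_1)\in Q$. By convexity, $(w+\mu\kappa z,\ t_0+1+\mu\kappa s)\in Q$ for all small $\mu\ge0$. Thus $(w,t_0+1)$ is a core point of $Q$, and $\operatorname{int}(Q)\ne\emptyset$ by the Robinson–Ursescu theorem.

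As $(0,t)\notin Q$ for $t<\lambda$, the point $(0,\lambda)$ is not interior to $Q$. Separation gives $(u^*,\alpha)\neq(0,0)$, necessarily with $\alpha\ge0$, such that

$$\langle u^*,x-a\rangle\le\alpha\,(f(x)-\lambda)\qquad\forall x\in\operatorname{dom}f,\ a\in A.$$

If $u^*=0$, then $\alpha>0$ and $f\ge\lambda$ on $X$, which is excluded. Substituting the terms of a minimizing sequence for $x$ proves both $u^*\in\mathfrak L(X|A)$ and the assertion. ∎

**Theorem 4.2.** *For a nonempty closed convex subset $A$ of a Banach space $X$, the following statements are equivalent:*

(i) *$\mathcal P_A(u^*)$ is ray-free solvable for every $u^*\in\mathfrak L(X|A)$.*

(ii) *$\mathcal P_A(u^*)$ is boundedly solvable for every $u^*\in\mathfrak L(X|A)$.*

(iii) *$A$ is continuous, and $\mathcal P_A(u^*)$ has a solution for every $u^*\in\mathfrak L(X|A)$.*

(iv) *$\mathcal P_A(f)$ is $\mathcal{WG}$-well-posed solvable for every $f\in\mathfrak F(X|A)$.*

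(v) *$\mathcal P_A(f)$ has a solution for every $f\in\mathfrak C(X|A)$.*

(vi) *$\mathcal S(A,x^*,\varepsilon)$ is weakly compact for all $x^*\in\operatorname{bar}(A)$ and $\varepsilon>0$.*

*Proof.* Apply Theorem 3.4 with $g=\delta_A$, $U=X^*\setminus\{0\}$, and $\beta=+\infty$, so that $\Omega=\operatorname{bar}(A)$. It shows that each of (i), (ii), and (iii) is equivalent to the $\mathcal{WG}$-well-posed solvability of $\mathcal P_A(u^*)$ for all $u^*\in\mathfrak L(X|A)$. By Proposition 4.1, this is equivalent to (iv). The implications (iv)⇒(v) and (vi)⇒(ii) are clear.

(v)⇒(i). Let $u^*\in\mathfrak L(X|A)$. Then $\mathcal P_A(u^*)$ has a solution. Suppose that its solution set contains $a+\mathbb R_+d$ with $d\neq0$, so that $\langle u^*,d\rangle=0$. Choose $z^*$ with $\langle z^*,d\rangle=1$, and set

$$f(x):=\langle u^*,x\rangle+\exp(-\langle z^*,x\rangle).$$

Since $u^*$ and $z^*$ are linearly independent, $\inf_Xf=-\infty$. Moving along the half-line shows that $\inf_Af=\inf_Au^*$, and this value is not attained by $f$. This contradicts (v).

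(iv)⇒(vi). Write $S:=\mathcal S(A,x^*,\varepsilon)=A\cap H$, where $H:=\{x:\langle x^*,x\rangle\ge\sigma_A(x^*)-\varepsilon\}$. By (iii) and Lemma 2.4, $S$ is bounded. In view of James's theorem [9], it suffices to show that each $y^*\in X^*$ attains its supremum on $S$.

If $y^*$ is not a nonpositive multiple of $x^*$, then $y^*$ is unbounded above on $H$. Hence $\delta_H-y^*\in\mathfrak F(X|A)$, and (iv) applies. It remains to see that $x^*$ attains its infimum on $S$. If $A\not\subset H$, it does so where $A$ meets the boundary of $H$. If $A\subset H$, then $S=A$ and $x^*\in\mathfrak L(X|A)$, so (iv) applies again. ∎

In a reflexive space, the solvability requirement in (iii) follows from continuity by Lemma 2.4, and we recover (Z2). In a nonreflexive space it cannot be dropped, as $A=B_X$ shows.

We turn to sets with the following property:

(U) $\mathcal P_A(u^*)$ has exactly one solution for every $u^*\in\mathfrak L(X|A)$.

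**Corollary 4.3.** *Let $A$ satisfy* (U). *Then $A$ is continuous. For each $f\in\mathfrak F(X|A)$, the problem $\mathcal P_A(f)$ has a unique solution, this solution is a support point of $A$, and every minimizing sequence converges weakly to it.*

*Proof.* Theorem 4.2 gives continuity. Let $u^*$ be given by Proposition 4.1, and let $a$ be the solution of $\mathcal P_A(u^*)$. Any minimizing sequence of $\mathcal P_A(f)$ is minimizing for $\mathcal P_A(u^*)$. By Theorem 4.2, each of its subsequences has a further subsequence converging weakly, necessarily to $a$. Hence the whole sequence converges weakly to $a$. Weak lower semicontinuity shows that $a$ solves $\mathcal P_A(f)$, and constant sequences give uniqueness. ∎

So norm convergence is the only part of well-posedness that (U) can fail to provide. Say that $A$ has the *Kadec–Klee property at its support points* if every sequence in $A$ that converges weakly to a support point of $A$ converges in norm.

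**Theorem 4.4.** *For a nonempty closed convex subset $A$ of a Banach space $X$, the following statements are equivalent:*

(i) *$A$ is differentiable.*

(ii) *$A$ satisfies* (U) *and has the Kadec–Klee property at its support points.*

(iii) *$\mathcal P_A(f)$ is well-posed solvable for every $f\in\mathfrak F(X|A)$.*

*Proof.* Under (i), (Z1) gives (U). A sequence in $A$ converging weakly to a solution of $\mathcal P_A(u^*)$, with $u^*\in\mathfrak L(X|A)$, is minimizing for that problem. By (Z1) it converges in norm, so (ii) holds. Corollary 4.3 gives (ii)⇒(iii), and (Z1) gives (iii)⇒(i). ∎

For $A=B_X$, this reduces, through James's theorem, to the classical description of the spaces with Fréchet smooth dual norm (cf. [7]). In Theorem 4.4, $A$ may be unbounded and may have empty interior.

Recall that $X$ has the *Schur property* if its weakly convergent sequences converge in norm. It is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set.

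**Theorem 4.5.** *For a Banach space $X$, the following statements are equivalent:*

(i) *Every nonempty closed convex subset of $X$ satisfying* (U) *is differentiable.*

(ii) *$X$ has the Schur property or is not WCG.*

*If $X$ is not WCG, the only sets satisfying* (U) *are $X$ and the singletons.*

*Proof.* If $X$ has the Schur property, (i) follows from Theorem 4.4.

Next let $A$ satisfy (U) and be neither $X$ nor a singleton. Choose $x^*\in\operatorname{bar}(A)$, and translate $A$ so that $x^*$ attains its supremum at $0\in A$. By Theorem 4.2, $W:=\mathcal S(A,x^*,1)$ is weakly compact. Every point of $A$ has a positive multiple in $W$. A nonzero functional vanishing on $W$ would therefore vanish on $A$, contradicting (U). Hence $W$ spans a dense subspace and $X$ is WCG. This proves the last assertion. Since $X$ and the singletons are differentiable, it also completes the proof of (ii)⇒(i).

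Conversely, let $X$ be WCG without the Schur property. Choose a weakly null sequence $\{x_n\}$ of unit vectors, and a weakly compact set $K$ that generates $X$ and contains this sequence. By [4], there are a reflexive space $R$ and an injective bounded operator $T:R\to X$ with $K\subset T(B_R)$. The range of $T$ is dense, so $T^*$ is injective. The bounded sequence $z_n:=T^{-1}x_n$ is weakly null, because each of its weak cluster points lies in $\ker T$.

Fix $x_0^*\in X^*\setminus\{0\}$, put $e^*:=T^*x_0^*$, and choose $e\in R$ with $\langle e^*,e\rangle=1$. Let $Y:=\ker e^*$ and $y_n:=z_n-\langle e^*,z_n\rangle e$. Then $\{y_n\}$ is weakly null in $Y$ and $\|Ty_n\|\to1$.

Let $Y_0$ be the closed span of $\{y_n\}$. The reflexive space $Y/Y_0$ has an equivalent strictly convex norm $|\cdot|$ by [11]. Choose $\{y_k^*\}\subset B_{Y^*}$ separating the points of the separable space $Y_0$. With $m:=\sup_n\|y_n\|$, define

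$$\psi(y):=|y+Y_0|^2+\sum_{k=1}^\infty2^{-k}\langle y_k^*,y\rangle^2+\big(\max\{\|y\|-m,0\}\big)^2\qquad(y\in Y).$$

This function is nonnegative, continuous, convex, and coercive, with $\psi(0)=0$ and $\psi(y_n)\to0$. It is strictly convex: the first term is strictly convex in directions outside $Y_0$, and the second in nonzero directions in $Y_0$. Consequently,

$$C:=\{te+y:\ t\in\mathbb R,\ y\in Y,\ t^2+\psi(y)\le1\}$$

is weakly compact and convex, and the midpoint of any two distinct points of $C$ is interior to $C$. Each nonzero functional on $R$ therefore has exactly one minimizer on $C$. As $T^*$ is injective, the weakly compact convex set $A:=T(C)$ satisfies (U).

The solution of $\mathcal P_A(-x_0^*)$ is $Te$. For large $n$, the points

$$a_n:=T\big(\sqrt{1-\psi(y_n)}\,e+y_n\big)$$

lie in $A$ and form a minimizing sequence, but $\|a_n-Te\|\to1$. By (Z1), $A$ is not differentiable. ∎

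The next example shows that these results have content for unbounded sets in nonreflexive spaces.

**Example 4.6.** In the Schur space $X=\mathbb R\times\ell_1$, let

$$A:=\Big\{(t,y):\sum_{k}4^ky_k^2\le t\Big\}.$$

This closed convex set is unbounded and has empty interior. A nonzero functional $(\alpha,u)\in\mathbb R\times\ell_\infty$ is bounded below on $A$ exactly when $\alpha>0$. Its only minimizer is then given by $y_k=-u_k/(2\alpha4^k)$ and $t=\sum_k4^ky_k^2$. Thus $A$ is differentiable, and $\mathcal P_A(f)$ is well-posed solvable for all $f\in\mathfrak F(X|A)$.

## 5. Optimization problems with a given objective

Now fix a nonconstant continuous convex function $f:X\to\mathbb R$ and let the constraint set vary. Denote by $\mathfrak A(f)$ the family of nonempty closed convex sets $A$ with $\inf_Af>\inf_Xf$. For $\lambda>\inf_Xf$, put $L_\lambda:=\{f\le\lambda\}$.

For reflexive $X$ and $f$ attaining its infimum, solvability on all closed convex sets was characterized in [6] by slice-continuity of the level sets. Sufficient conditions for well-posedness in terms of $f^*$ are given in [19, Corollaries 5.8 and 5.9]. For the sets in $\mathfrak A(f)$, Theorem 4.2 shows that it is enough to test half-spaces, without assuming reflexivity or attainment of $\inf_Xf$.

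**Theorem 5.1.** *For $f$ as above, the following statements are equivalent:*

(i) *$\mathcal P_H(f)$ is ray-free solvable for every closed half-space $H\in\mathfrak A(f)$.*

(ii) *$\mathcal P_A(f)$ has a solution for every $A\in\mathfrak A(f)$.*

(iii) *$\mathcal P_A(f)$ is $\mathcal{WG}$-well-posed solvable for every $A\in\mathfrak A(f)$.*

(iv) *$X$ is reflexive, and $L_\lambda$ is continuous for every $\lambda>\inf_Xf$.*

*Proof.* (i)⇒(iv). Let $\lambda>\inf_Xf$ and $x^*\in\operatorname{bar}(L_\lambda)$. Put $s:=\sigma_{L_\lambda}(x^*)$ and $H:=\{x^*\ge s\}$. The open set $\{f<\lambda\}$ lies in $\{x^*<s\}$, so $f\ge\lambda$ on $H$.

Take $p$ with $\langle x^*,p\rangle>s$, and $b_n\in L_\lambda$ with $\langle x^*,b_n\rangle\to s$. There are $t_n\in[0,1)$ with $t_n\to0$ such that $c_n:=(1-t_n)b_n+t_np\in H$. Then $f(c_n)\le(1-t_n)\lambda+t_nf(p)\to\lambda$, and so $\inf_Hf=\lambda$.

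Hence $H\in\mathfrak A(f)$, and $\mathcal P_H(f)$ and $\mathcal P_{L_\lambda}(-x^*)$ have the same solution set $H\cap L_\lambda$. By Theorem 4.2, $L_\lambda$ is continuous and its slices are weakly compact. Since $f$ is nonconstant, some $L_\lambda$ differs from $X$. A sufficiently deep slice of this set has nonempty interior, so $X$ is reflexive.

(iv)⇒(iii). Let $A\in\mathfrak A(f)$, put $\lambda:=\inf_Af$, and fix $\bar x$ with $f(\bar x)<\lambda$. Separate $A$ from the open set $\{f<\lambda\}$, whose closure is $L_\lambda$. This gives $x^*\ne0$ with $\sigma_{L_\lambda}(x^*)\le\inf_Ax^*$. For a minimizing sequence $\{a_n\}$ of $\mathcal P_A(f)$, set

$$t_n:=\frac{f(a_n)-\lambda}{f(a_n)-f(\bar x)},\qquad b_n:=(1-t_n)a_n+t_n\bar x.$$

Then $t_n\to0$, $b_n\in L_\lambda$, and $\langle x^*,b_n\rangle\to\sigma_{L_\lambda}(x^*)$. By continuity of $L_\lambda$ and Lemma 2.4, $\{b_n\}$ is bounded. Hence $\{a_n\}$ is bounded, and reflexivity gives (iii).

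(iii)⇒(ii) is clear.

(ii)⇒(i). Let $H\in\mathfrak A(f)$ be a closed half-space and $\lambda:=\inf_Hf$. The problem $\mathcal P_H(f)$ has a solution by (ii). No solution is interior to $H$, since it would then minimize $f$ on $X$.

Suppose that the solution set contains $a+\mathbb R_+d$ with $d\neq0$. This half-line lies in the boundary of $H$. For $p\in\operatorname{int}(H)$, the vectors $d$ and $p-a$ are linearly independent, so

$$A:=\{a+td+\mu(p-a):\ t,\mu>0,\ t\mu\ge1\}$$

is a closed convex subset of $\operatorname{int}(H)$. Thus $f>\lambda$ on $A$. For $0<\mu<1$ and $t=1/\mu$, convexity gives

$$f\big(a+td+\mu(p-a)\big)\le\mu f(p)+(1-\mu)f\Big(a+\frac{t}{1-\mu}d\Big)=\mu f(p)+(1-\mu)\lambda.$$

Hence $\inf_Af=\lambda$, and this infimum is not attained. This contradicts (ii). ∎
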